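# Exact Limits of Blind Adaptive KLT Coding for Long Gaussian Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A transform coder is *blind* if its sender and receiver adapt using only what has already been transmitted. We consider Gaussian frames of length $N$ containing $r$ randomly drifting Karhunen-Loeve (KLT) components in white noise. Each frame is sent as $m$ linear coefficients and one of $M$ indices, chosen by an arbitrary rule. We take $r,m,M$ fixed, the model parameters known, and a shared initial estimate of any positive accuracy. As $N\to\infty$, we find the least reconstruction error and the best tracking accuracy of any blind coder over order $N^2$ frames. Both are given by a controlled $r\times r$ Riccati equation, and both are approached with $O(N)$ operations per frame. The equation gives the critical drift speed of each basis vector and measures what a search direction and a codebook are worth.

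## 1 Introduction

A coder based on the KLT must either transmit its basis or let the receiver infer it. Davila [1] proposed algorithms of the second kind. His AKLT1 sends the $r$ current transform coefficients and one more along a shared random search direction. His AKLT2 selects the search direction from a codebook and also sends its index. The analysis in [1] concerns a stationary signal of rank $r$. It leaves tracking in noise open, and the benefit of the codebook is only observed in experiments. Here we determine how well *any* coder of this kind can do when the signal is noisy and its basis moves.

Call a matrix with $N$ rows *white* if its entries are independent $\mathcal N(0,1/N)$. Fix $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)$ with $\theta_1\ge\dots\ge\theta_r>0$, a drift speed $\nu\ge0$, and $\rho_0\in(0,1)$. Given the $N\times r$ matrices $Q_n$, the frames are independent, and

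$$x_n\sim\mathcal N(0,R_n),\qquad R_n=I+Q_n\Theta Q_n^T,\qquad Q_{n+1}=\alpha Q_n+\beta\,\Xi_n, \tag{1}$$

where $\beta^2=1-\alpha^2=\nu/N^2$. Initially $Q_0=\hat Q_0+\sqrt{1-\rho_0}\,\Xi$, and $\hat Q_0$ is known at both ends. The matrices $\hat Q_0/\sqrt{\rho_0},\Xi,\Xi_0,\Xi_1,\dots$ are independent and white. Each $Q_n$ is therefore white, and its columns are asymptotically the leading KLT basis vectors.

A *rule* consists of matrices $A_1,\dots,A_M$ with $m$ columns and any measurable index function $j(x)\in\{1,\dots,M\}$. It produces the message

$$y=\big(j(x),\,A_{j(x)}^Tx\big). \tag{2}$$

Let $\mathcal F_n$ be generated by $\hat Q_0$, a shared random seed and $y_0,\dots,y_{n-1}$. A *blind coder* chooses the rule for frame $n$ from $\mathcal F_n$, and it reconstructs $\hat x_n$ from $\mathcal F_n$ and $y_n$. Computation and shared memory are unrestricted, but the sender keeps no private record of earlier frames. AKLT1 has $(m,M)=(r+1,1)$, AKLT2 has $m=r+1$ and $M$ codewords, and an arbitrary $b$-bit quantizer has $(m,M)=(0,2^b)$.

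We measure coding by the *captured energy*

$$g_n=\mathbb E|x_n|^2-\mathbb E|x_n-\hat x_n|^2 .$$

We measure tracking by the *overlap* $Q_n^T\Pi_nQ_n$, where $\Pi_n$ is an $\mathcal F_n$-measurable orthogonal projector of rank at most $r$.

Theorems 1–3 show that, as $N\to\infty$, optimizing over all blind coders for $TN^2$ frames is equivalent to a deterministic control problem on $r\times r$ matrices. Letting $T\to\infty$ afterwards gives the following.

- The $i$th basis vector can be tracked if and only if $\nu<\kappa\theta_i^2$, where $\kappa$ depends only on $(m,M)$. Without an index, $\kappa=1/2$ for $m=1$, $\kappa=9/8$ for $m=2$, and $\kappa=m-1$ for $m\ge3$.
- As $M\to\infty$, $\kappa\sim2\ln M$. To leading order, no use of an index tracks faster than a codebook search.
- Without an index and for small $\nu$, the least loss against the true KLT is of order $\nu^{1/3}$ when $1\le m\le r$. When $m>r$ it is asymptotic to $\sqrt{\nu/(m-r)}\sum_i\sqrt{1+\theta_i}$. Thus the one extra coefficient in [1] changes the exponent.

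Backward adaptation from fully quantized frames is studied in [2, 3]. The closest work is that of Saad-Falcon, Ancelin and Romberg [4]. For one stationary eigenvector and two linear measurements per frame, they place the minimax error between $1/864$ and about $12$ times $(1+\theta)N^2/(\theta^2n)$. They also bound the tracking error of one algorithm, and they leave higher rank open. In our limit the corresponding constant is $8/9$.

Differential equations for particular subspace trackers are derived in [5], and a one-bit tracker is given in [6]. Bounds on the growth of overlap under all adaptive strategies appear in [7, 8] for other observation models. Our converse starts from the recursive posterior Cramér-Rao bound [9] and from the use of Fisher information for quantized messages [10]. We make it exact by revealing a few selected projections of the basis to the receiver, a device suggested by the pinning method of [11].

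## 2 Tracking from Coefficients and an Index

Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_p$ is an $L^p$ norm, and $\preceq$ is the semidefinite order. Constants $C$ may depend on the fixed parameters and on $T$, but never on $N$ or on the coder. We first bound what one message can convey.

**Lemma 1:** Let $w$ be a standard Gaussian vector of any dimension, and let $y$ come from a rule applied to an affine function of $w$. Let $h(w)$ be a polynomial of degree at most four with values in a Euclidean space, such that $\mathbb E\langle h,u\rangle^2\le|u|^2$ for all fixed $u$. Then for $2\le p<\infty$ and every function $u(y)$ with $|u(y)|\le1$,

$$\|\langle h,u(y)\rangle\|_p\le C_p,\qquad \|\mathbb E[h\mid y]\|_p\le C_p,$$

where $C_p$ depends only on $p,m,M$.

**Proof:** Split $w$ into independent parts $(t,w')$, where $t$ has dimension at most $mM$ and determines all $M$ candidate coefficient vectors. Then $u(y)$ is one of $M$ vectors $u_j(t)$. Expand $h=\sum_k \mathrm{He}_k(t)h_k(w')$ in orthonormal Hermite polynomials of $t$. The number of terms is bounded, and $\mathbb E\langle h_k,u\rangle^2\le|u|^2$. Now

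$$|\langle h,u(y)\rangle|\le\sum_{j,k}|\mathrm{He}_k(t)|\,|\langle h_k(w'),u_j(t)\rangle| .$$

Condition on $t$ and use $\|f\|_p\le(p-1)^2\|f\|_2$, which holds for Gaussian polynomials of degree at most four [12, Ch. 5]. This gives the first bound. The second follows from conditional Jensen, with $u(y)$ the direction of $\mathbb E[h\mid y]$. Q.E.D.

Apply a rule to a standard Gaussian vector $(\xi,\zeta)\in\mathbb R^r\times\mathbb R^d$, with $d$ arbitrary. Here $\xi$ stands for the normalized transform coefficients and $\zeta$ for the coefficients along search directions. For an orthogonal projector $P$ on $\mathbb R^d$, put

$$\bar\xi=\mathbb E[\xi\mid y],\qquad\bar\zeta=\mathbb E[\zeta\mid y],\qquad\Psi=\mathbb E[P\zeta\xi^T\mid y],$$

$$G=\mathbb E\,\Psi^T\Psi,\qquad W=\mathbb E\,\bar\xi\bar\xi^T,\qquad e=\mathbb E\big(|\bar\xi|^2+|\bar\zeta|^2\big). \tag{3}$$

The matrix $G$ measures what the message says about the basis, while $W$ and $e$ measure what it says about the frame. Let $\mathcal A$ be the closed convex hull of all triples $a=(G,W,e)$. It is compact by Lemma 1, and it depends only on $r,m,M$.

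For an $r\times r$ matrix $\rho\succeq0$ define

$$K=I+\rho^{1/2}\Theta\rho^{1/2},\qquad L=K^{-1/2}\rho^{1/2}\Theta,$$

$$F(\rho,a)=L^TGL,\qquad g(\rho,a)=e+\mathrm{tr}\,[(K-I)W].$$

The matrix inversion lemma gives

$$L^TL=\Theta-(\Theta^{-1}+\rho)^{-1}, \tag{4}$$

so $F$ is bounded. A *control* is a measurable map $a:[0,T]\to\mathcal A$. Its *curve* is the solution of

$$\dot\rho=(I-\rho)F(\rho,a)(I-\rho)-\nu\rho,\qquad\rho(0)=\rho_0I. \tag{5}$$

In terms of $\Lambda=(I-\rho)^{-1}$, this is the Riccati equation

$$\dot\Lambda=F(\rho,a)-\nu(\Lambda^2-\Lambda). \tag{6}$$

These equations show that $\rho_0e^{-\nu T}I\preceq\rho(t)\prec I$. The right side of (5) is Lipschitz on this set, so the curve exists and is unique.

Call a control *simple* if it is piecewise constant and each value is the triple (3) of one rule, with the conditional expectations taken given a finite partition of the messages. The functions $\bar\xi,\bar\zeta,\Psi$ are then bounded. Table 1 turns a simple control into a coder. The update is of Oja type [13] and costs $O(N)$ operations per frame.

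> For $n=0,1,2,\dots$, evaluate the rule, $G$, $\rho$, $K$ and $L$ at time $n/N^2$.
>
> **Both ends:** set $U_n=\hat Q_n\rho^{-1/2}K^{-1/2}$ and draw a shared white $N\times d$ matrix $V_n$.
>
> **Sender:** apply the rule to $(U_n^Tx_n,V_n^Tx_n)$ and transmit $y_n$.
>
> **Receiver:** output $\hat x_n=U_nK\bar\xi(y_n)+V_n\bar\zeta(y_n)$, or zero if $\|\hat Q_n\|^2>2r$.
>
> **Both ends:** $\hat Q_{n+1}=\alpha\hat Q_n+\big[N^{-1}V_n\Psi(y_n)-N^{-2}(I+\hat Q_n\Theta\hat Q_n^T)U_nG\big]L(I-\rho)$.

Table 1: The blind coder associated with a simple control.

## 3 Algorithm Convergence

The algorithm works because one message gives a noisy estimate of the product $R_nU_n$.

**Lemma 2:** Let $\|U\|$ and $\|Q\|$ be bounded, let $R=I+Q\Theta Q^T$, and suppose that $\Delta=\|U^TRU-I\|+N^{-1/2}$ is sufficiently small. Apply one rule of a simple control to $(U^Tx,V^Tx)$, where $x\sim\mathcal N(0,R)$ and $V$ is white and independent of $x$. Then

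$$N\,\mathbb E[V\Psi]=RUG+O(\Delta),\qquad \mathbb E[\Psi^TV^TV\Psi]=G+O(\Delta).$$

The implied constants may depend on the simple control.

**Proof:** Given $V$, the input of the rule has covariance $\Sigma=[U\ V]^TR[U\ V]$, and $\|\Sigma-I\|_p=O(\Delta)$. The mean of a bounded function under $\mathcal N(0,\Sigma)$ is bounded, and it is smooth near $\Sigma=I$. Since $\|V^TV-I\|_p=O(N^{-1/2})$, the second claim follows.

Let $f(\Sigma)$ be the mean of $\Psi$. At an exponentially small cost, we may modify $f$ away from $I$ so that it has bounded first and second derivatives. Gaussian integration by parts in the columns of $V$ shows that column $i$ of $N\,\mathbb E[Vf(\Sigma)]$ is

$$\sum_{k=1}^d\mathbb E\big[R\,[U\ V]\;2\nabla f_{ki}(\Sigma)\,\mathbf e_{r+k}\big],$$

where the $\mathbf e_l$ are coordinate vectors. The part containing the factor $V$ is $O(N^{-1/2})$, because $\mathbb E|V^Tu|^2=d/N$ for every unit vector $u$. In the remaining part, replacing $\Sigma$ by $I$ costs $O(\Delta)$. With $w=(\xi,\zeta)$ we have $2\nabla f_{ki}(I)=\mathbb E[\Psi_{ki}(ww^T-I)]$. The remaining part is therefore column $i$ of $RU\,\mathbb E[\xi\zeta^T\Psi]=RUG$. Q.E.D.

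**Theorem 1:** Let $a$ be a control with curve $\rho$, and let $\epsilon>0$. For a suitable simple control, the coder of Table 1 has the following properties. If $\Pi_n$ projects onto the range of $\hat Q_n$, then with probability tending to one,

$$\max_{n\le TN^2}\|Q_n^T\Pi_nQ_n-\rho(n/N^2)\|\le\epsilon .$$

For large $N$, the average of $g_n$ over $n<TN^2$ is within $\epsilon$ of $T^{-1}\int_0^Tg(\rho,a)\,dt$.

**Proof:** By martingale convergence, finite partitions approximate the triple of any rule. Rapid switching then gives bounded simple controls $a_k$ with $\int_0^ta_k\to\int_0^ta$ uniformly in $t$. Both (5) and $g$ are affine in $a$. By the Arzelà-Ascoli theorem and uniqueness for (5), the curves and the integrals of $g$ converge. So we may assume that $a$ is simple.

Let $\epsilon_n$ be the distance from the Gram matrix of $[Q_n\ \hat Q_n]$ to

$$\begin{bmatrix}I&\rho\\ \rho&\rho\end{bmatrix},\qquad\rho=\rho(n/N^2).$$

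Stop when $\epsilon_n$ exceeds a small constant. Before then, substitution gives

$$U_n^TU_n=K^{-1}+O(\epsilon_n),\qquad U_n^TR_nU_n=I+O(\epsilon_n),$$

$$(R_n-I-\hat Q_n\Theta\hat Q_n^T)U_n=(Q_n-\hat Q_n)L^T+O(\epsilon_n).$$

Put $Y_n=\hat Q_{n+1}-\alpha\hat Q_n$. By Lemma 2, conditionally on $Q_n$ and the past, and up to errors $O(\epsilon_n+N^{-1/2})$,

$$N^2\,\mathbb EY_n=(Q_n-\hat Q_n)F(I-\rho),\qquad N^2\,\mathbb EY_n^TY_n=(I-\rho)F(I-\rho).$$

To the same accuracy, $Q_n^T(Q_n-\hat Q_n)=I-\rho$ and $\hat Q_n^T(Q_n-\hat Q_n)=0$. Hence $N^2$ times the mean increment is $\dot\rho$ for both $Q_n^T\hat Q_n$ and $\hat Q_n^T\hat Q_n$, and it is zero for $Q_n^TQ_n$.

The centered increments have second moments $O(N^{-3})$, since the product of a fixed bounded vector with a white matrix has second moment $O(1/N)$. Their partial sums are therefore uniformly $O(N^{-1/2})$ in probability, by Doob's inequality. Gronwall's inequality gives $\max_n\epsilon_n=O(N^{-1/2})$ in probability. Stopping is thus unlikely, and the overlap tends to $\rho\rho^{-1}\rho=\rho$.

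Finally, write $(\xi,\zeta)=(U_n^Tx_n,V_n^Tx_n)$. Then $x_n^T\hat x_n=\xi^TK\bar\xi+\zeta^T\bar\zeta$, and $|\hat x_n|^2=\bar\xi^TK\bar\xi+|\bar\zeta|^2+o(1)$ in probability. Both have bounded second moments, and both means tend to $\mathrm{tr}(KW)+\mathbb E|\bar\zeta|^2=g(\rho,a)$. So does $g_n=\mathbb E[2x_n^T\hat x_n-|\hat x_n|^2]$. Q.E.D.

## 4 Algorithm Optimality

We now show that no blind coder does better. Fix a rule on $\mathbb R^N$. For an $N\times r$ matrix $Q$, let $\varphi_Q$ be the density of $\mathcal N(0,R)$ with $R=I+Q\Theta Q^T$, and let $\mathbb E_Q$ be the corresponding expectation. Let $p_Q(y)$ be the density of the message relative to its law at $Q=0$. Define the symmetric tensors

$$H_k(y)=\mathbb E_Q\big[\nabla_x^k\varphi_Q(x)/\varphi_Q(x)\mid y\big],\qquad0\le k\le4 .$$

Square brackets will denote contraction. Since $R\succeq I$, we have $\mathbb E_Q\langle\nabla^k\varphi_Q/\varphi_Q,u\rangle^2\le k!\,\|u\|^2$. Lemma 1 therefore bounds every moment of $\|H_k\|$, uniformly in $Q$.

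On bounded sets of $Q$, each derivative of $\varphi_Q$ is dominated by a multiple of a wide Gaussian density. We may thus differentiate $p_QH_k=\mathbb E_0[\nabla^k\varphi_Q/\varphi_0\mid y]$ under the expectation. By the heat equation, its derivative in a direction $X$ is

$$\partial_X(p_QH_k)=p_Q\,H_{k+2}[X\Theta Q^T],\qquad k\le2. \tag{7}$$

In particular, the score is $D=\nabla_Q\ln p_Q=H_2Q\Theta$. Note also that $\mathbb E_Q[x\mid y]=-RH_1$.

The index may depend on all $N$ coordinates of the frame. Even so, a rule is sensitive to only a few directions. A related dimension reduction, for Gaussian noise stability, appears in [14].

**Lemma 3:** Each rule has a matrix $\Gamma\succeq0$ with $\mathrm{tr}\,\Gamma\le C$ such that, for all $\epsilon>0$, $\|Q\|^2\le2r$, $v\in\mathbb R^N$ and $1\le k\le4$,

$$\mathbb E_Q\|H_k[v]\|^2\le\epsilon|v|^2+C_\epsilon\,v^T\Gamma v .$$

**Proof:** Write $x=x'+z$ with independent $z\sim\mathcal N(0,I/2)$ and $x'\sim\mathcal N(0,R-I/2)$. Let $\varphi'$ be the density of $x'$, and put $h=\nabla^{k-1}\varphi'(x')/\varphi'(x')$ and $b=\mathbb E[-2z\mid x',y]$. Differentiating the convolution of the two densities gives $H_k[v]=\mathbb E_Q[h\,b^Tv\mid y]$. By Lemma 1 and Hölder's inequality,

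$$\mathbb E_Q\|H_k[v]\|^2=\mathbb E_Q\big[\langle H_k[v],h\rangle\,b^Tv\big]\le C|v|\big(\mathbb E_Q(b^Tv)^2\big)^{1/2}. \tag{8}$$

The function $\gamma(x')=\mathbb E[bb^T\mid x']$ does not depend on $Q$. Its trace is at most $C$, by Lemma 1 with $x'$ fixed. Put $\Gamma=\mathbb E_0\gamma(x')$.

The relative entropy of the law of $x'$ from its law at $Q=0$ is at most $\mathrm{tr}(Q\Theta Q^T)\le C$. For $0\le f(x')\le1$ and $s>0$, the variational formula for relative entropy gives

$$s\,\mathbb E_Qf\le C+\ln\mathbb E_0e^{sf}\le C+e^s\,\mathbb E_0f .$$

Taking $f$ proportional to $v^T\gamma v$ yields $\mathbb E_Q(b^Tv)^2\le(C|v|^2+e^sv^T\Gamma v)/s$. Substitute this in (8), choose $s$ large, and use the arithmetic-geometric mean inequality. Q.E.D.

Fix also an orthogonal projector $P$ on $\mathbb R^N$, a matrix $\mu$ with $P\mu=0$, and a decoder $\psi(y)$ with $|\psi|\le c$. Put

$$J(Q)=\mathbb E_Q[D^TPD],\qquad\chi(Q)=\mathbb E_Q\big[2x^T\psi-|\psi|^2\big].$$

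The next lemma says that a diffuse error in the basis affects neither quantity.

**Lemma 4:** Let $Q=\mu+X$, where $X=PX$ is random and $\mathbb EXX^T\preceq\delta I$. Let $\Omega=\{\|Q\|^2\le2r\}$. For fixed $c$, as $\delta\to0$,

$$\mathbb E\big[1_\Omega\big(\|J(Q)-J(\mu)\|+|\chi(Q)-\chi(\mu)|\big)\big]\to0,$$

uniformly in $N$, the rule, $P$, $\mu$, $\psi$ and the law of $X$.

**Proof:** Regard $h_k=\sqrt{p_Q}\,H_k$, for $k\le2$, as an element of $L^2$ of the message law at $Q=0$. On $\Omega$, the segment $Q_s=\mu+sX$, $0\le s\le1$, satisfies $\|Q_s\|^2\le2r$. By (7), with $S=X\Theta Q_s^T$,

$$\frac{dh_k}{ds}=\sqrt{p_{Q_s}}\,\big(H_{k+2}[S]-\tfrac12H_2[S]\,H_k\big).$$

Lemma 3, applied to the columns of $X$, gives

$$\mathbb E_{Q_s}\|H_l[S]\|^2\le C(\epsilon+C_\epsilon\,\mathrm{tr}\,X^T\Gamma X),\qquad 2\le l\le4,$$

and the trace has mean at most $C\delta$. The moment bounds and the Cauchy-Schwarz inequality give $\|H_2[S]H_k\|_2^2\le C\|H_2[S]\|_2$. Hence $\mathbb E[1_\Omega\|h_k(Q)-h_k(\mu)\|_2]\to0$.

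We may therefore replace $h_k(Q)$ by $h_k(\mu)$ in

$$J(Q)=\Theta Q^T\Big(\int h_2Ph_2\Big)Q\Theta,\qquad\chi(Q)=-2\,\mathrm{tr}\Big(R\int h_0h_1\psi^T\Big)-\int h_0^2|\psi|^2 .$$

Each matrix integral is then a nonrandom matrix $B$ of bounded Frobenius norm, so $\mathbb E\|BX\|^2+\mathbb E\|B^TX\|^2\le C\delta$. The remaining occurrences of $Q$ may thus be replaced by $\mu$. Q.E.D.

**Lemma 5:** If $\sigma\succ0$ and $\mu^T\mu\preceq\sigma$, there is an $a\in\mathcal A$ such that $J(\mu)=F(\sigma,a)$ and $\chi(\mu)\le g(\sigma,a)$ for every $\psi$.

**Proof:** Append the $r$ rows $(\sigma-\mu^T\mu)^{1/2}$ to $\mu$. Let the rule ignore the new coordinates of $x$, and extend $P$ and $\psi$ by zeros. This changes neither $J(\mu)$ nor $\chi(\mu)$.

Now $\mu=O\sigma^{1/2}$ with $O^TO=I$ and $PO=0$. We can write $x=OK^{1/2}\xi+\zeta$, where $\xi$ and $\zeta$ are independent standard Gaussian vectors and $\zeta$ lies in the orthogonal complement of the range of $O$. Let $a$ be the triple (3) of the rule in these coordinates. Since $H_2=\mathbb E[R^{-1}xx^TR^{-1}-R^{-1}\mid y]$ and $PR^{-1}=P$,

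$$PD=\mathbb E[Px\,x^TR^{-1}\mu\Theta\mid y]=\Psi L .$$

Thus $J(\mu)=L^TGL$. Also $\chi(\mu)\le\mathbb E|\mathbb E[x\mid y]|^2=g(\sigma,a)$. Q.E.D.

In the rest of this section, $o(1)$ denotes a quantity whose norm has mean tending to zero as $N\to\infty$, uniformly in $n\le TN^2$ and in the coder.

**Theorem 2:** For every blind coder and every choice of the projectors $\Pi_n$, there is a random control $a$, with curve $\rho$, such that at $t=n/N^2\le T$,

$$Q_n^T\Pi_nQ_n\preceq\rho(t)+o(1),\qquad g_n\le\mathbb E\,g(\rho(t),a(t))+o(1).$$

**Proof:** We give the receiver extra information and bound what it then knows. The coder's rules are left unchanged.

*Step 1: The extra information.* We construct increasing $\sigma$-fields $\mathcal G_n\supseteq\mathcal F_n$ and decreasing $\mathcal G_n$-measurable projectors $P_n$ such that $\mu_n=(I-P_n)Q_n$ is $\mathcal G_n$-measurable. The hidden part of the basis is $X_n=P_nQ_n$. We also construct $N\times r$ matrices $Z_n=P_nZ_n$ satisfying

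$$\mathbb E[Z_nf(Q_n)\mid\mathcal G_n]=N^{-1}P_n\,\mathbb E[\nabla f(Q_n)\mid\mathcal G_n] \tag{9}$$

for smooth compactly supported scalar functions $f$. Start with $\mathcal G=\mathcal F_0$, $P=I$ and $Z=\Xi/\sqrt{1-\rho_0}$. Then (9) is Gaussian integration by parts.

Let $\delta=N^{-1/2}$. Before each frame, repeat the following while $\mathbb E[XX^T+ZZ^T\mid\mathcal G]$ has an eigenvalue above $\delta$. Choose measurably a corresponding unit eigenvector $u$, reveal $u^TQ$, and multiply $P$, $X$ and $Z$ by $I-uu^T$. Each repetition lowers the rank of $P$, so the procedure ends.

Identity (9) is preserved. Indeed, apply it to $f(Q)f_1(u^TQ)$ and note that $I-uu^T$ annihilates the gradient of the second factor. At the end we have

$$\mathbb E[X_nX_n^T+Z_nZ_n^T\mid\mathcal G_n]\preceq\delta I. \tag{10}$$

Let $F_n=J(\mu_n)$, computed with the current rule and with $P_n$. It is $\mathcal G_n$-measurable, and it is bounded by Lemma 5. Define

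$$\Lambda_0=(1-\rho_0)^{-1}I,\qquad\Lambda_{n+1}=\Lambda_n+N^{-2}\big[F_n-\nu(\Lambda_n^2-\Lambda_n)\big],$$

and $\Phi_n=(I-\beta^2\Lambda_n)/\alpha$. For large $N$, induction gives $I\preceq\Lambda_n\preceq CI$, and hence $0\preceq\Phi_n\preceq I$.

To pass to the next frame, reveal $y_n$ and $(I-P_n)\Xi_n$. With $D_n$ the score of $y_n$ at $Q_n$, replace $Z_n$ by

$$Z'=(Z_n-N^{-1}P_nD_n)\Phi_n+\beta P_n\Xi_n\Lambda_n. \tag{11}$$

We check (9) in two stages. For a bounded function $\tau(y)$, apply (9) to $f(Q)\mathbb E_Q\tau$ and use $\nabla\mathbb E_Q\tau=\mathbb E_Q[\tau D]$. This shows that $Z_n-N^{-1}P_nD_n$ satisfies (9) given $\mathcal G_n$ and $y_n$. Next, test (11) against $f(\alpha Q_n+\beta\Xi_n)$. Its two terms give $N^{-1}P_n\mathbb E\nabla f$ multiplied on the right by $\alpha\Phi_n$ and by $\beta^2\Lambda_n$, and these factors sum to $I$. This combination of scores is the one used by Blachman [15].

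*Step 2: Few directions are revealed.* Let $\mathcal H_n$ be generated by $\mathcal G_n$ and all $Q_l,Z_l$ with $l\le n$. Write $Z'=Z_n\Phi_n+\eta_n$. Then $\mathbb E[\eta_n\mid\mathcal H_n]=0$ and $\|\eta_n\|_4\le C/N$. Projection only decreases $Z^TZ$, so expanding the fourth power gives

$$\mathbb E\|Z_{n+1}\|^4\le(1+CN^{-2})\,\mathbb E\|Z_n\|^4+CN^{-2}.$$

Thus $\mathbb E\|Z_n\|^4\le C$.

Passing to the next frame increases $\mathbb E(\|X\|^2+\|Z\|^2)$ by at most $CN^{-2}$. Each revealed direction decreases $\|X\|^2+\|Z\|^2$ by more than $\delta$ in conditional mean. The expected number of revealed directions is therefore at most $C/\delta$, and

$$N^{-1}\mathrm{tr}\,P_n=1+o(1). \tag{12}$$

*Step 3: The Riccati bound.* Each $Q_n$ is white, so the event $\|Q_n\|^2>2r$ has exponentially small probability. By the moment bounds, it is negligible below. Lemma 4, applied given $\mathcal G_n$ and using (10), gives $J(Q_n)=F_n+o(1)$. Together with (12), this yields

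$$\mathbb E[\eta_n^T\eta_n\mid\mathcal H_n]=N^{-2}\big[F_n+\nu\Lambda_n^2+o(1)\big].$$

Lemma 3, applied to the columns of $Z_n$, and (10) give $\mathbb E\|Z_n^TD_n\|^2\le C\epsilon+C_\epsilon\delta$ for every $\epsilon>0$. Also $\mathbb E\|Z_n^T\Xi_n\|^2\le C/N$. Hence $\mathbb E\|Z_n^T\eta_n\|^2=o(N^{-2})$.

Direct expansion shows that

$$\Phi_n\Lambda_n\Phi_n+N^{-2}(F_n+\nu\Lambda_n^2)=\Lambda_{n+1}+O(N^{-4}).$$

Since $Z_{n+1}^TZ_{n+1}\preceq Z'^TZ'$, we obtain

$$Z_{n+1}^TZ_{n+1}-\Lambda_{n+1}\preceq\Phi_n(Z_n^TZ_n-\Lambda_n)\Phi_n+\omega_n+N^{-2}o(1).$$

Here $\omega_n=Z'^TZ'-\mathbb E[Z'^TZ'\mid\mathcal H_n]$ is a martingale difference with $\mathbb E\|\omega_n\|^2=o(N^{-2})$.

The solution of $S_{n+1}=\Phi_nS_n\Phi_n+\omega_n$ with $S_0=0$ satisfies $\mathbb E\|S_n\|^2\le\sum_{l<n}\mathbb E\|\omega_l\|^2\to0$. The initial error and the remaining terms contribute $o(1)$ by the triangle inequality. Therefore

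$$Z_n^TZ_n\preceq\Lambda_n+o(1). \tag{13}$$

By truncation, (9) extends to linear $f$, giving $\mathbb E[Z_n^TX_n\mid\mathcal G_n]=N^{-1}(\mathrm{tr}\,P_n)I$. Expand

$$0\preceq\mathbb E\big[(X_n-Z_n\Lambda_n^{-1})^T(X_n-Z_n\Lambda_n^{-1})\mid\mathcal G_n\big]$$

and use (12) and (13). The result is $\mathbb E[X_n^TX_n\mid\mathcal G_n]\succeq\Lambda_n^{-1}+o(1)$. But $\mu_n^T\mu_n+X_n^TX_n=Q_n^TQ_n=I+o(1)$. With $\sigma_n=I-\Lambda_n^{-1}$, it follows that

$$\mu_n^T\mu_n\preceq\sigma_n+\epsilon_nI \tag{14}$$

for some positive $\mathcal G_n$-measurable $\epsilon_n=o(1)$.

*Step 4: The control.* Inverting the recursion for $\Lambda_n$ gives

$$\sigma_{n+1}=\sigma_n+N^{-2}\big[(I-\sigma_n)F_n(I-\sigma_n)-\nu\sigma_n\big]+O(N^{-4}).$$

In particular, $\sigma_n\succeq\frac12\rho_0e^{-\nu T}I$ for large $N$. Let $a_n$ be the triple constructed in Lemma 5 from (14). Replacing $\sigma_n+\epsilon_nI$ by $\sigma_n$ changes $F$ and $g$ by at most $C\epsilon_n$, so $F_n=F(\sigma_n,a_n)+o(1)$. Set $a(t)=a_{\lfloor tN^2\rfloor}$. Gronwall's inequality gives $\sigma_n=\rho(n/N^2)+o(1)$.

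By (10), $\mathbb E\|\Pi_nX_n\|^2\le r\delta$. The overlap is thus $\mu_n^T\Pi_n\mu_n+o(1)$, and (14) proves the first claim.

For the second, $g_n\le\mathbb E|x^*|^2$, where

$$x^*=\mathbb E[x_n\mid\mathcal G_n,y_n]=\mathbb E[-R_nH_1\mid\mathcal G_n,y_n].$$

This vector has a bounded fourth moment. Use the decoder $\psi=x^*1\{|x^*|\le c\}$, which is a function of $y_n$ once $\mathcal G_n$ is given. By Lemmas 4 and 5,

$$g_n-C/c^2\le\mathbb E|\psi|^2=\mathbb E\chi(Q_n)=\mathbb E\chi(\mu_n)+o(1)\le\mathbb E\,g(\sigma_n,a_n)+o(1).$$

Let $N\to\infty$ and then $c\to\infty$. Q.E.D.

If $\nu>0$, Theorem 2 also holds for the $TN^2$ frames following *any* frame $n_0(N)$, with the curve started at $\rho(0)=I$. To see this, run (11) up to $n_0$ with $P=\Lambda=I$, revealing only the messages. Then $\Phi=\alpha I$, and Burkholder's inequality gives $\|Z\|_4\le C$ uniformly in $n_0$. Start the construction there with $\Lambda_0=\lambda I$, where $\lambda\ge2$. Since $Z^TZ\preceq(\lambda+\|Z\|^4/\lambda)I$, this adds $C/\lambda$ to the mean errors in (13) and (14). The Lipschitz constants in Step 4 do not depend on $\lambda$, so we may let $\lambda\to\infty$ after $N\to\infty$.

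**Theorem 3:** For every $T>0$,

$$\lim_{N\to\infty}\ \sup_{\text{blind coders}}\ \frac1{TN^2}\sum_{n<TN^2}g_n\;=\;g^*(T):=\sup_{\text{controls}}\frac1T\int_0^Tg(\rho,a)\,dt .$$

The least mean squared error per frame is thus $N+\mathrm{tr}\,\Theta-g^*(T)+o(1)$.

**Proof:** Theorem 1 gives the lower bound on the limit. For the upper bound, average the second inequality of Theorem 2 over $n$. Every realization of the random control has average at most $g^*(T)$. Q.E.D.

## 5 Increasing Tracking Speed

Theorems 1 and 2 reduce questions about tracking to questions about (5). Define

$$\kappa=\max_{a\in\mathcal A}\lambda_{\max}(G).$$

**Theorem 4:** The constant $\kappa$ depends only on $(m,M)$. For each $i$ and $t$, the largest value of $\rho_{ii}(t)$ over all controls is $s(t)$, where

$$\dot s=\frac{\kappa\theta_i^2\,s(1-s)^2}{1+\theta_is}-\nu s,\qquad s(0)=\rho_0. \tag{15}$$

For $\nu>0$, the limit of $s(t)$ is positive if and only if $\nu<\kappa\theta_i^2$.

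**Proof:** Since $\lambda_{\max}$ is convex, $\kappa$ is approached by single rules. Rotate $\xi$ so that the top eigenvector of $G$ is $\mathbf e_i$. Then feed the rule new coordinates of $\zeta$, in the kernel of $P$, in place of the other coordinates of $\xi$. In the limit this gives $G=\kappa\mathbf e_i\mathbf e_i^T$. The modified rules use only one coordinate of $\xi$, so $\kappa$ does not depend on $r$. The curve of this constant control is diagonal, and $\rho_{ii}$ solves (15).

For any control, put $\tilde s=1-1/\Lambda_{ii}$. We use $(B^{-1})_{ii}\ge1/B_{ii}$ for $B\succ0$. It gives $\rho_{ii}\le\tilde s$ and, by (4),

$$F_{ii}\le\frac{\kappa\theta_i^2\rho_{ii}}{1+\theta_i\rho_{ii}}\le\frac{\kappa\theta_i^2\tilde s}{1+\theta_i\tilde s}.$$

Since $(\Lambda^2)_{ii}\ge\Lambda_{ii}^2$, equation (6) shows that $\tilde s$ is a subsolution of (15). Hence $\rho_{ii}\le\tilde s\le s$. The last claim holds because $(1-s)^2/(1+\theta_is)$ decreases strictly from $1$ to $0$ on $[0,1]$. Q.E.D.

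Without an index, the triples can be computed explicitly.

**Theorem 5:** Let $M=1$ and $m\ge1$. The triple of any rule has $e\le m$, $0\preceq W\preceq I$, $\mathrm{rank}\,W\le m$, and

$$G\preceq(m+1-\mathrm{tr}\,W)W-W^2. \tag{16}$$

Every such $W$ occurs with $e=m$ and equality in (16). Consequently $\kappa=1/2$ for $m=1$, $\kappa=9/8$ for $m=2$, and $\kappa=m-1$ for $m\ge3$.

If moreover $\Theta=\theta I$, $m\ge r$ and $\nu>0$, then some control keeps $\lambda_{\min}(\rho(t))$ bounded away from zero for all time if and only if

$$\nu<\kappa_r\theta^2,\qquad\kappa_r=\max_{0\le w\le1}w\,[m+1-(r+1)w].$$

**Proof:** The message is equivalent to $B(\xi,\zeta)$ for an orthogonal projector $B$ of rank $k\le m$. Thus $(\bar\xi,\bar\zeta)=B(\xi,\zeta)$, $e=k$ and $W=B_{\xi\xi}$. The matrix $G$ is largest for $P=I$, in which case $\Psi=\bar\zeta\bar\xi^T-B_{\zeta\xi}$. The Gaussian fourth-moment formula and $B^2=B$ give

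$$G=(\mathrm{tr}\,B_{\zeta\zeta})W+B_{\xi\zeta}B_{\zeta\xi}=(k-\mathrm{tr}\,W)W+W-W^2 .$$

To realize a given $W$, work in its eigenbasis. Send $\sqrt{w_i}\,\xi_i+\sqrt{1-w_i}\,\zeta_i$ for each nonzero eigenvalue $w_i$, and fill the remaining coefficients with other coordinates of $\zeta$. Taking $r=1$ gives $\kappa=\max_{0\le w\le1}w(m+1-2w)$, which has the stated values.

For the last claim, a suitable $W=wI$ gives $G=\kappa_rI$. Then $\rho=sI$, where $s$ solves (15) with $\kappa_r$ in place of $\kappa$. Conversely, (16) and $\mathrm{tr}\,W^2\ge(\mathrm{tr}\,W)^2/r$ give $\mathrm{tr}\,G\le r\kappa_r$ on $\mathcal A$. If $\rho(t)\succeq cI$ for all $t$, with $c>0$, then

$$\frac d{dt}\ln\det\rho=\theta^2\,\mathrm{tr}\big[(I-\rho)^2(I+\theta\rho)^{-1}G\big]-r\nu\le r\big[(1-c)^2\kappa_r\theta^2-\nu\big].$$

For $\nu\ge\kappa_r\theta^2$ this forces $\det\rho\to0$, a contradiction. Q.E.D.

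The message format of AKLT1 has $m=r+1$ and $W=G=I$, whereas $\kappa_r=(r+2)^2/(4r+4)$. With equal eigenvalues, mixing a search direction into every coefficient therefore raises the tolerable drift by this factor, which is about $r/4$ for large $r$. Similar mixing is used for exploration in [16]. For $r=1$, $m=2$ and $\nu=0$, equation (15) gives $1-s(t)\sim\frac89(1+\theta)/(\theta^2t)$, as quoted in Section 1.

We turn to the codebook.

**Theorem 6:** For all $m$ and $M$,

$$\kappa\le2\ln M+2\sqrt{(m+1)\ln M}+m+1 .$$

For fixed $m\ge0$, $\kappa\sim2\ln M$ as $M\to\infty$. If $m\ge r+1$, a search through $M$ white codewords attains $G=(2+o(1))(\ln M)\,I$, which is optimal to leading order for all $r$ basis vectors at once.

**Proof:** For the upper bound take $r=1$, and let $u(y)$ be the direction of $\Psi$. Since $G=\mathbb E[\xi\zeta^T\Psi]$, the Cauchy-Schwarz inequality gives $G\le\mathbb E[\xi^2(\zeta^Tu(y))^2]$.

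Condition on $\xi$. Then $u(y)$ is one of $M$ vectors $u_j$, where $u_j$ is a function of $B_j\zeta$ for a projector $B_j$ of rank at most $m$. If $\tilde u_j$ is the direction of $(I-B_j)u_j$, then

$$(\zeta^Tu_j)^2\le|B_j\zeta|^2+(\zeta^T\tilde u_j)^2 .$$

The right side is stochastically dominated by $\chi^2_{m+1}$. The expected maximum of $M$ such variables, however dependent, is at most the stated bound [17, Sec. 2.5].

For the search, take $d=M$, choose the $j$ that maximizes $\zeta_j^2$, and send $(j,\xi,\zeta_j)$. By symmetry $\Psi=\zeta_j\mathbf e_j\xi^T$. Hence $G=(\mathbb E\max_j\zeta_j^2)I$, and this expectation is asymptotic to $2\ln M$.

For a lower bound that needs no coefficients, take $r=1$. Let the index carry a $k$-cell quantization of $\xi$ and the position of the largest of $\lfloor M/k\rfloor$ coordinates of $\zeta$. Then $G\ge\mathbb E\bar\xi^2\,(\mathbb E\max_j\zeta_j)^2$. Let $M\to\infty$, and then refine the quantizer. Q.E.D.

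## 6 Steady-State Reconstruction Error

The rule that says most about the basis need not reconstruct the frame best. For one component the optimal compromise is a static one. Let $\nu>0$. If $G\theta^2>\nu$, let $s_*(G)$ be the root in $(0,1)$ of

$$G\theta^2(1-s)^2=\nu(1+\theta s), \tag{17}$$

and otherwise let $s_*(G)=0$.

**Theorem 7:** For $r=1$, $\nu>0$ and any $(m,M)$,

$$\lim_{T\to\infty}g^*(T)=\max_{(G,W,e)\in\mathcal A}\big[e+\theta Ws_*(G)\big].$$

For $M=1$ and $m\ge1$, this equals $m+\theta\max_{0\le w\le1}w\,s_*\big(w(m+1-2w)\big)$.

**Proof:** Constant controls give the lower bound. For the upper bound, take nearly optimal controls with $T\to\infty$. Let $\pi$ be a weak limit of the time distributions of $(\rho,a)$ on the compact set $[0,1]\times\mathcal A$.

Write (5) as $\dot\rho=f(\rho,a)$. For every continuous $h$, the integral $\int_0^Th(\rho)\dot\rho\,dt$ is bounded, so $\int h(\rho)f(\rho,a)\,d\pi=0$. Let $\bar a(\rho)\in\mathcal A$ be the conditional mean of $a$ given $\rho$ under $\pi$. Since $f$ is affine in $a$, we have $f(\rho,\bar a(\rho))=0$ almost surely. Thus $\rho$ is either $0$ or $s_*(\bar G)$. As $g=e+\theta W\rho$ is also affine in $a$, its mean under $\pi$ is at most the stated maximum.

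For $M=1$, the constraint $G\le W(m+1-2W)$ is preserved by convex combinations, and $s_*$ is nondecreasing. The formula follows from Theorem 5. Q.E.D.

For any rank, the true KLT with $m$ coefficients captures $g_{\rm KLT}=m+\theta_1+\dots+\theta_{\min(m,r)}$ in the limit $N\to\infty$. Let the *loss* $\ell(\nu)$ be any limit point of $g_{\rm KLT}-g^*(T)$ as $T\to\infty$.

**Theorem 8:** Let $M=1$ and $\nu\downarrow0$. If $1\le m\le r$, then $\ell(\nu)$ lies between two positive multiples of $\nu^{1/3}$. If $m>r$, then

$$\ell(\nu)\sim\sqrt{\frac{\nu}{m-r}}\ \sum_{i=1}^r\sqrt{1+\theta_i}. \tag{18}$$

The latter is attained by sending the $r$ current coefficients and $m-r$ coefficients along white search directions.

**Proof:** In this proof, constants do not depend on $\nu$. For $m>r$, take $W=I$ and $G=(m-r)I$. By (17), the limiting curve has

$$1-\rho_{ii}\sim\theta_i^{-1}\sqrt{\nu(1+\theta_i)/(m-r)},$$

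which gives the upper bound in (18). For $m\le r$, let $W$ equal $1-s$ on the first $m$ coordinates and zero elsewhere. Then $G=(m+1)s(1-s)$ on those coordinates. With $s=\nu^{1/3}$, the loss is $O(s+\sqrt{\nu/s})=O(\nu^{1/3})$.

For the lower bounds, we record four consequences of Theorem 5:

$$0\preceq W\preceq I,\qquad\mathrm{tr}\,W\le m,$$

$$G\preceq(m-\mathrm{tr}\,W)I+I-W,\qquad\mathrm{tr}\,G\le(m+1)(m-\mathrm{tr}\,W). \tag{19}$$

They are affine, so they hold throughout $\mathcal A$. Put $k=\min(m,r)$ and $Y=\rho^{1/2}W\rho^{1/2}$. Since $0\preceq Y\preceq\rho\preceq I$,

$$g_{\rm KLT}-g\ \ge\ \sum_{i\le k}\theta_i-\mathrm{tr}\,\Theta Y\ \ge\ \theta_k\,(k-\mathrm{tr}\,\rho W). \tag{20}$$

Let $\langle\cdot\rangle$ denote limiting time averages along nearly optimal controls, taken on a subsequence that realizes $\ell$. By (6), $\Lambda$ is bounded in time for fixed $\nu$, so $\nu\langle\Lambda^2-\Lambda\rangle=\langle F\rangle$. Also

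$$(\langle\Lambda\rangle-I)^2\preceq\langle(\Lambda-I)^2\rangle\preceq\langle\Lambda^2-\Lambda\rangle .$$

Operator monotonicity of the square root therefore gives

$$\langle\Lambda\rangle\preceq I+(\langle F\rangle/\nu)^{1/2}. \tag{21}$$

Suppose $m>r$. Since $\ell\to0$, inequality (20) forces $\langle I-W\rangle\to0$ and $\langle I-\rho\rangle\to0$. By (19) and the continuity of $L$,

$$\langle F\rangle\preceq(m-r+o(1))\,\Theta^2(I+\Theta)^{-1}.$$

The first inequality in (20) and operator convexity of the inverse give $\ell\ge\mathrm{tr}\,\Theta\langle\Lambda^{-1}\rangle\ge\mathrm{tr}\,\Theta\langle\Lambda\rangle^{-1}$. Substituting (21) proves (18).

Suppose $m\le r$. Then (19) and (20) give $\mathrm{tr}\langle F\rangle\le C\ell$. Since $\mathrm{tr}\,\rho W\le m\lambda_{\max}(\rho)$, they also give $\ell\ge c\langle1/\lambda_{\max}(\Lambda)\rangle\ge c/\mathrm{tr}\langle\Lambda\rangle$ for some $c>0$. By (21), $\ell\,(1+\sqrt{\ell/\nu})$ is bounded below. Hence $\ell$ is at least a positive multiple of $\nu^{1/3}$. Q.E.D.

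## 7 Summary and Discussion

For long Gaussian frames with a drifting signal subspace of fixed rank, the optimal performance of blind coders is given by the controlled equation (5). The converse allows arbitrary index functions and decoders, and a linear-time algorithm meets it.

The results also assess the two message formats of [1]. One white search direction lowers the loss at slow drift from order $\nu^{1/3}$ to order $\nu^{1/2}$, and it attains the best constant possible with $r+1$ coefficients. At fast drift it is better to mix search directions into the coefficients. A codebook search attains the largest possible tracking gain, $2\ln M$ to leading order. These statements use the update of Table 1, with a codebook redrawn for each frame. They make no claim about the eigenvalue update of [1].

The parameters $r,m,M$ are fixed and the model is known. The steady-state formulas take $N\to\infty$ before $T\to\infty$, and their achievability uses the initial estimate $\hat Q_0$. Blindness itself is essential: a sender that stores frames privately could estimate the basis on its own and then describe it, and Theorem 2 does not cover such a sender. Variable-length messages, and messages whose size grows with $N$, are not treated here.
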